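# The Price of Black Boxes in Vertical Federated Learning: Optimal Privacy of Lossless Zeroth-Order Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning (VFL) with black-box models has three aims: local models are used only through their values, the result equals that of non-federated training, and each party learns only its own part of the model. We determine how far these aims are compatible. Let $\varepsilon$ measure, in Gaussian differential privacy, what a party learns about one record beyond its own block of the optimum. Consider strongly convex problems with $n$ samples and a $\beta$-Hölder Hessian, $0<\beta<1$. For a party with $d_1$ parameters and training accuracy $\alpha$, the optimal value among protocols with subexponentially many evaluations is
$$\varepsilon=\Theta\Big(\frac{\sqrt{d_1}}{n}\,\max\{\alpha,1/n\}^{\beta-1}\Big).$$
Lossless training therefore costs $\Theta(\sqrt{d_1}/n^{\beta})$. A new zeroth-order algorithm attains this rate and also protects against honest-but-curious coalitions. The lower bound holds even with a trusted server and derivatives of every order. If gradients are only assumed bounded and Lipschitz, no sample size makes lossless training private: a party can read another party's data from the signs of its own function values.

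## 1 Introduction

In vertical federated learning, several parties hold different features of the same samples, and each trains its own part of a joint model [2]. Zhang, Gu, Dang, Deng and Huang [1] proposed treating these parts as black boxes and training them by zeroth-order optimization (ZOO). Their AsyREVEL algorithms exchange function values and keep all parameters with their owners. They report lossless accuracy, and they argue for privacy by checking that known attacks, such as [3], need gradients or another party's parameters.

This leaves open what a party can learn by *any* attack, and how little the best protocol can reveal. Earlier work approaches the question from four sides.

1. **Attacks.** Embeddings can reveal features [4], and the randomness of ZOO gives formal privacy only under restrictions [5, 7, 8]. These results concern particular protocols.
2. **Differential privacy.** Noise gives guarantees for zeroth-order VFL [6], and minimax rates have been studied for private vertical regression [9]. Such guarantees cover the trained model too, so they force a loss of accuracy [10].
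3. **Secure computation.** Generic protocols reveal only the output [11], but need the code of every local model. Rosulek [12] showed that black-box access can be insufficient for secure computation in general.
4. **Vanishing noise.** Decaying or relative noise appears in [13, 16]. It gives very accurate private solutions when adjacent objectives behave alike near a common optimum [14], or when all samples share a minimizer [15]. In VFL, a party's own block may stay fixed while a record moves the blocks hidden from that party.

The last point determines the answer. One record moves the hidden blocks by about $1/n$. This can change the curvature of *all* $n$ sample losses by $n^{-\beta}$. A black box must be evaluated by its owner, who therefore sees the path along which its block approaches the optimum. We show that this path must reveal the change, and that it need not reveal more. Our contributions are the following.

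- We give one attack that works against every black-box protocol (Theorem 1). Under the smoothness assumptions of [1], it breaks lossless training however large $n$ is, even when every local output is a single number (Corollary 1).
- We propose VEIL, an algorithm that uses only function values and converges to the exact optimum. Each coalition sees its own optimal blocks plus a differentially private error sequence (Theorem 2). The bound does not depend on the dimensions of the other parties' models.
- We prove that the two bounds match in $n$, $d_1$ and $\alpha$ (Theorem 3). To our knowledge, this is the first tight rate for what VFL training must leak beyond a party's own model.

**Table 1.** Excess leakage towards party 1 at polynomially small accuracy $\alpha\ll1/n$.

| Local models | Party 1 may learn | Regularity | Excess leakage |
|---|---|---|---|
| White box [11] | its own block | any | $0$ |
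| Black box (Remark 2) | all blocks | Lipschitz gradient | $\tilde O(\sqrt{d_1}/n)$ |
| Black box (Remark 1) | its own block | Lipschitz Hessian | $\tilde\Theta(\sqrt{d_1}/n)$ |
| Black box (Theorem 3) | its own block | $\beta$-Hölder Hessian | $\Theta(\sqrt{d_1}/n^\beta)$ |
| Black box (Theorem 1) | its own block | Lipschitz gradient | private bits are recovered |

Several ideas are borrowed. The privacy definition adapts secure computation with differentially private leakage [17, 18]. Shrinking the noise together with the search radius follows [13, 15], and masking an approximation error by larger noise follows [19]. Hiding a random direction from an oracle algorithm is classical [20], and our attack is a correlation test in the spirit of [21].

## 2 Black Boxes and Privacy in VFL

We first describe the problem and the threat model, and then show what every black-box protocol reveals.

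### 2.1 Vertical Federated Learning

There are $q\ge2$ parties and a data set $D=(z_1,\dots,z_n)$ with records $z_i=(x_{i,1},\dots,x_{i,q},y_i)$. Party $m$ holds the features $x_{i,m}$ and a local model $F_m$ with parameters $w_m\in\mathbb R^{d_m}$. Put $d=\sum_m d_m$. The task is to minimize
$$f_D(w)=\frac1n\sum_{i=1}^n\ell(w;z_i)+g(w),\qquad \ell(w;z_i)=F_0\big(F_1(w_1;x_{i,1}),\dots,F_q(w_q;x_{i,q});y_i\big).\tag{P}$$
The regularizer $g$ is public. Trainable parameters of the global model $F_0$ can be counted as one more block. We call $(F_0,\dots,F_q,g)$ the *model*. A data set is *admissible* for it if the following hold.

**Assumption 1.** Each $\nabla\ell(\cdot;z_i)$ is $L$-Lipschitz and has norm at most $G$.

**Assumption 2.** $f_D$ is twice continuously differentiable, $\mu I\preceq\nabla^2f_D\preceq LI$, and its minimizer satisfies $\|w^*(D)\|\le R$.

**Assumption 3.** $\|\nabla^2f_D(w)-\nabla^2f_D(w')\|\le M\|w-w'\|^\beta$ for all $w\neq w'$, where $\beta\in[0,1]$.

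Assumption 1 is the smoothness condition used in [1]. Individual losses may be nonconvex. For $\beta=0$ and $M=L$, Assumption 3 follows from Assumption 2. For a target accuracy $\alpha$, write
$$\kappa=\frac L\mu,\qquad\delta=\frac{2G}{n\mu},\qquad\bar\alpha=\max\{\alpha,\delta\}.$$
Data sets are *neighbors* if they differ in one record. The minimizers of admissible neighbors are at most $\delta$ apart (Lemma 1).

### 2.2 Black-Box Protocols and Excess Leakage

**Black-box protocols.** A trusted server may know $D$, $F_0$ and $g$, and may compute anything in secret. It learns about $F_m$ only by asking party $m$ to evaluate it. The *view* of party $m$ is the ordered list of points $w_m$ at which it is asked, followed by its block of the output $\hat w$. A protocol is *$(\alpha,\gamma)$-accurate* if $\|\hat w-w^*(D)\|\le\alpha$ with probability at least $1-\gamma$, for every model and admissible $D$.

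This covers synchronous, asynchronous and encrypted protocols, because a party always sees the inputs of its own box. In the lower bound, an evaluation may also return all derivatives.

**Gaussian differential privacy [22].** Let $\Phi$ be the standard normal distribution function. A mechanism $\mathcal A$ is $\varepsilon$-GDP if, for all admissible neighbors $D,D'$ and all events $E$,
$$\Phi^{-1}\big(\Pr[\mathcal A(D)\in E]\big)\le\Phi^{-1}\big(\Pr[\mathcal A(D')\in E]\big)+\varepsilon.$$
We use three facts from [22].

- Adding Gaussian noise of fixed covariance $\Sigma\succeq\sigma^2I$ to a vector of Euclidean sensitivity $S$ is $(S/\sigma)$-GDP.
- An adaptive composition of $\varepsilon_t$-GDP steps is $(\sum_t\varepsilon_t^2)^{1/2}$-GDP.
- Two equally likely data sets joined by $u$ neighbor steps can be told apart with probability at most $\Phi(u\varepsilon/2)$.

**Definition 1.** A protocol has *excess leakage $(\varepsilon,\gamma)$* towards a coalition $\mathcal C\subseteq[q]$ if, for every model, there is a randomized map $\mathcal S(o,D)$ such that:

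1. for each fixed $o$, the map $D\mapsto\mathcal S(o,D)$ is $\varepsilon$-GDP;
2. for each admissible $D$, the joint view of $\mathcal C$ is within total variation distance $\gamma$ of $\mathcal S(w^*_{\mathcal C}(D),D)$.

Any lossless method must give the coalition $w^*_{\mathcal C}(D)$. The definition does not limit what these blocks reveal. It limits everything else that an honest-but-curious party, or a group of colluding parties, can infer.

### 2.3 An Attack on Every Black-Box Protocol

**Theorem 1.** *There are absolute constants $0<c<1<C$ with the following property. Let $L\ge3\mu$, $\bar\alpha\le c\min\{R,G/\mu\}$, $d_1\ge C\log(2Q)$ and $1\le k\le\min\{d_1,d_2\}$. Put*
$$\varepsilon_0=c\sqrt{d_1}\,\min\{1,M\bar\alpha^\beta/\mu\}.$$
*Consider any $(\alpha,\gamma)$-accurate black-box protocol in which the view of party 1 has at most $Q$ points. There are a model and admissible data sets $D_s$, $s\in\{\pm1\}^k$, such that:*

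1. *The features of party 1 and its optimal block $w_1^*(D_s)$ do not depend on $s$.*
2. *Any two $D_s$ are joined by $u\le C\bar\alpha/\delta$ steps between admissible neighbors, and $u=1$ if $\alpha\le c\delta$.*
3. *From its own function values, party 1 obtains a guess $\hat s$ such that, for uniformly random $s$ and $j\in[k]$,*
$$\Pr[\hat s_j=s_j]\ge\Phi(\varepsilon_0/\sqrt k)-\gamma-e^{-cd_1}.$$

*Consequently, excess leakage $(\varepsilon,\gamma)$ towards party 1 requires*
$$\Phi(u\varepsilon/2)\ge\Phi(\varepsilon_0)-2\gamma-e^{-cd_1}.\tag{1}$$

**Proof.** Write $w=w_1$ and $v=w_2$. All other parties have constant local models and play no role.

**The instance.** With a small absolute constant $c_1\le1/200$ to be fixed below, set
$$A=200,\qquad u=\max\Big\{1,\Big\lceil\frac{16A\alpha}{\delta}\Big\rceil\Big\},\qquad r=\frac{u\delta}{8A},$$
$$\sigma=\frac r{8\sqrt{d_1}},\qquad \tau=c_1\min\Big\{1,\frac{Mr^\beta}\mu\Big\}.$$
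Then $\alpha\le r/2$ and $\bar\alpha\le u\delta\le17A\bar\alpha$. For small $c$ we also have $u\le n$ and $2Ar\le R$.

Let $\psi(z)=\psi_0(\|z\|^2)$, where $\psi_0$ is a fixed smooth function that equals $1$ on $[0,1/4]$, is positive on $[0,1)$, and vanishes on $[1,\infty)$. Choose $2^k$ points $p_s\in\mathbb R^{d_2}$ of norm at most $4r$ and mutual distance at least $2r$. They exist by a volume comparison, since $k\le d_2$.

Draw $\xi_0,\xi_1\in\mathbb R^{d_1}$ and $\Theta=[\theta_1,\dots,\theta_k]\in\mathbb R^{d_1\times k}$ with independent standard normal entries. Define
$$w^\circ=A\sigma\xi_0,\qquad a=w^\circ+\sigma\xi_1,\qquad h_s=w^\circ-\sigma\tau\,\Theta s/\sqrt k,$$
$$V(w)=\psi\Big(\frac{w-a}r\Big)\Theta^{\top}(w-a),\qquad\phi(v)=\sum_{s'\in\{\pm1\}^k}\psi\Big(\frac{v-p_{s'}}r\Big)s'.$$
The local models are $F_1(w)=(w,V(w))$ and $F_2(v;x)=(\langle x,v\rangle,\phi(v))$. The regularizer is $\mu$ times the squared norm of all parameters, and the loss is
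$$\ell=-\langle y,w\rangle-\langle x,v\rangle-P(w,v),\qquad P(w,v)=\frac{2\mu\sigma\tau}{\sqrt k}\langle V(w),\phi(v)\rangle.$$
In $D_s$, the first $u$ records have $(y,x)=\frac{2\mu n}u(h_s,p_s)$ and the others have $(y,x)=0$. Up to a constant,
$$f_{D_s}(w,v)=\mu\|w-h_s\|^2+\mu\|v-p_s\|^2-P(w,v).$$

**Admissibility.** Let $E_0$ be the event
$$\|\xi_0\|\le2\sqrt{d_1},\qquad\tfrac34d_1\le\|\xi_1\|^2\le4d_1,\qquad\|\Theta\|_{\rm op}\le3\sqrt{d_1}.$$
By Gaussian concentration, $\Pr[E_0^c]\le4e^{-c'd_1}$ for an absolute $c'>0$. Assume that $E_0$ holds.

The bumps in $\phi$ are nonzero on disjoint sets. On the bump of $s'$, with $\tilde w=(w-a)/r$ and $\tilde v=(v-p_{s'})/r$,
$$P=2\mu\tau r^2\,\psi(\tilde w)\psi(\tilde v)\Big\langle\tilde w,\frac{\Theta s'}{8\sqrt{d_1k}}\Big\rangle.$$
The last vector has norm at most $3/8$. Hence $\|\nabla^jP\|\le C_0\mu\tau r^{2-j}$ in operator norm for $j=1,2,3$, with an absolute $C_0$. Take $c_1\le1/(2C_0)$. Then $\|\nabla P\|\le\mu r/2$ and $\|\nabla^2P\|\le\mu/2$, so $\mu I\preceq\nabla^2f_{D_s}\preceq3\mu I$. Hessians at distance $t$ differ by at most
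$$C_0\mu\tau\min\{2,t/r\}\le2C_0\mu\tau(t/r)^\beta\le Mt^\beta.$$

Since $\|(h_s,p_s)\|\le Ar$, each sample gradient has norm at most $2\mu nAr/u+\mu r/2\le G$. The minimizer has norm at most $Ar+r/4\le R$. These bounds also hold when the first $u$ records come from different $D_s$. This proves admissibility and claim 2.

As $\|w^\circ-a\|\le r/4$, both bumps equal $1$ near $(w^\circ,p_s)$. At that point $\nabla_vf_{D_s}=0$ and
$$\nabla_wf_{D_s}=2\mu\big(w^\circ-h_s-\sigma\tau\Theta s/\sqrt k\big)=0.$$
Thus $w_1^*(D_s)=w^\circ$ for every $s$, which proves claim 1.

**The attack.** Party 1 takes the first point of its view at which $V$ is nonzero, and outputs $\hat s=-\operatorname{sign}V$ at that point.

Draw $s$ uniformly and independently of everything else. Let $\mathcal G$ be the $\sigma$-field generated by $s$, $h_s$, $a$ and the protocol's coins. Run the protocol on $D_s$ with $V$ replaced by zero, stopping after at most $Q$ points. The resulting view $w^{(1)},w^{(2)},\dots$ of party 1 depends only on $s$, $h_s$ and the coins.

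Let $\bar w$ be the first of these points with $\|\bar w-a\|<r$, if there is one. It is $\mathcal G$-measurable. Outside this open ball, $V$ vanishes with all its derivatives. The real run therefore produces the same points up to and including $\bar w$, and the same entire view if $\bar w$ does not exist. On $E_0$, an accurate output lies within $3r/4$ of $a$. So $\bar w$ exists whenever $E_0$ holds and the real output is accurate.

**The conditional law of $\theta_j$.** Put $\omega=\Theta s/\sqrt k$. Given $s$, the vectors $\omega,\xi_0,\xi_1$ are independent standard normal, and
$$\frac{a-h_s}\sigma=\xi_1+\tau\omega,\qquad\frac{h_s}\sigma=A\xi_0-\tau\omega.$$
Completing the square shows that, given $\mathcal G$, the vector $\omega$ has law $N(\tau U/J,\,I/J)$, where
$$J=1+\tau^2+\frac{\tau^2}{A^2}\in[1,2],\qquad U=\frac{a-h_s}\sigma-\frac{h_s}{\sigma A^2}.$$
Given $s$, the vector $s_j\theta_j-\omega/\sqrt k$ has law $N(0,(1-1/k)I)$ and is independent of $(\omega,\xi_0,\xi_1)$ and the coins. Hence
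$$s_j\theta_j\mid\mathcal G\ \sim\ N\Big(\frac{\tau U}{J\sqrt k},\,v_0I\Big),\qquad0<v_0\le1.\tag{2}$$

**The protocol cannot cancel this mean.** The vector $\xi_1$ is independent of $w^\circ$ and all the $w^{(i)}$. So, with probability at least $1-2Qe^{-d_1/3200}$, the following event $E_1$ holds:
$$|\langle\xi_1,w^\circ-w^{(i)}\rangle|\le\frac{\sqrt{d_1}}{40}\|w^\circ-w^{(i)}\|\quad\text{for all }i.$$
Suppose that $E_0$ and $E_1$ hold and $\bar w$ exists. Then $\|w^\circ-\bar w\|\le5r/4$, and
$$\langle\xi_1,a-\bar w\rangle=\sigma\|\xi_1\|^2+\langle\xi_1,w^\circ-\bar w\rangle\ge\frac{3r\sqrt{d_1}}{32}-\frac{r\sqrt{d_1}}{32}.$$
Moreover,
$$\|U-\xi_1\|\le\Big(3\tau+\frac{2A+3}{A^2}\Big)\sqrt{d_1}\le\frac{\sqrt{d_1}}{32}.$$
Since $\|a-\bar w\|<r$, we obtain
$$\langle U,a-\bar w\rangle\ge r\sqrt{d_1}/32.\tag{3}$$

Let $E_2$ be the event that $\bar w$ exists and (3) holds. Then $E_2\in\mathcal G$ and $\Pr[E_2]\ge1-\gamma-\Pr[E_0^c]-\Pr[E_1^c]$. On $E_2$, the guess is $\hat s_j=\operatorname{sign}\langle\theta_j,a-\bar w\rangle$ almost surely. By (2) and (3), it is correct with conditional probability at least $\Phi\big(\tau\sqrt{d_1}/(64\sqrt k)\big)$. Therefore
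$$\Pr[\hat s_j=s_j\text{ and }E_0]\ge\Phi\Big(\frac{\tau\sqrt{d_1}}{64\sqrt k}\Big)-\gamma-2\Pr[E_0^c]-\Pr[E_1^c].$$
Because $r\ge\bar\alpha/(8A)$, we have $\tau\sqrt{d_1}/64\ge\varepsilon_0$ for small $c$. For small $c$ and large $C$, the last two terms total at most $e^{-cd_1}$. Averaging over $j$ and fixing a suitable $(\xi_0,\xi_1,\Theta)\in E_0$ proves claim 3.

Finally take $k=1$. Both views are within $\gamma$ of $\mathcal S(w^\circ,D_s)$, with the same first argument. By claim 2, no guess succeeds with probability above $\Phi(u\varepsilon/2)+\gamma$. This gives (1). ∎

For $\beta=0$ and $M=L$, the quantity $\varepsilon_0=c\sqrt{d_1}$ does not decrease with $n$. Once $\alpha\le c\delta$ and $\gamma$ is small, party 1 recovers most of $\Omega(\min\{d_1,d_2\})$ bits of one record, although its own optimum is independent of them. The same bits specify $w_2^*=p_s$, the private model of party 2. This failure does not require vector-valued outputs.

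**Corollary 1.** *Let $\beta=0$, $M=L\ge3\mu$, $\delta\le R$, $d_2>d_1\ge C\log(2Q)$, $n\ge4d_1$ and $\alpha\le c\delta/d_1$, for suitable absolute constants. For every protocol as in Theorem 1, there is a model with scalar local outputs and two admissible data sets with the same $w_1^*$ that differ in one feature vector of party 2. Party 1 tells them apart with probability at least $1-\gamma-e^{-cd_1}$.*

The proof is in the Appendix.

## 3 A Lossless VFL Framework and the VEIL Algorithm

We now construct a protocol that matches Theorem 1 using function values alone.

### 3.1 Framework with Black-Box Models

The server may be a trusted third party, as [1] allows. Its role can also be played by a secure computation [11], which then needs the code of $F_0$ but of no local model.

At an iterate $w$, party $m$ evaluates its box on every sample at $w_m$ and at $w_m+\nu e_j$, for each of its coordinates $j$. When second derivatives are needed, it also uses the points $w_m+\nu e_j+\nu e_{j'}$. By combining outputs from different parties, the server obtains
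$$\hat\nabla_j=\frac{f_D(w+\nu e_j)-f_D(w)}\nu,$$
$$\hat H_{jj'}=\frac{f_D(w+\nu e_j+\nu e_{j'})-f_D(w+\nu e_j)-f_D(w+\nu e_{j'})+f_D(w)}{\nu^2}.$$
These are averages of partial derivatives near $w$. Hence
$$\|\hat\nabla-\nabla f_D(w)\|\le\sqrt d\,L\nu,\qquad\|\hat H-\nabla^2f_D(w)\|\le dM(2\nu)^\beta.\tag{4}$$
The radius $\nu$ is public, so the view of party $m$ is determined by its own iterates.

### 3.2 The VEIL Algorithm

Iterates that converge to $w^*(D)$ cannot be differentially private. VEIL (**ve**rtical learning with **i**ndistinguishable **l**ocalization errors) instead makes the *errors* $w^t-w^*(D)$ differentially private, without knowing $w^*(D)$. Above the scale $\delta$, it takes gradient steps, whose errors evolve almost identically on neighboring data sets. Below that scale it takes Newton steps, which cancel the data-dependent curvature.

Set $r_0=2R$ and $b_0=R$, and define error radii $r_t$ and noise radii $b_t$ by
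$$(r_{t+1},b_{t+1})=\begin{cases}\big((1-\frac1{2\kappa})r_t,\ \frac{r_t}{4\kappa}\big),&r_t>\bar\alpha,\\[2pt]\big(\frac{r_t}2,\ \frac{r_t}4\big),&r_t\le\bar\alpha.\end{cases}$$
Let $T$ be the first index with $r_T\le\bar\alpha$. The server secretly draws independent noise vectors
$$\zeta_m^t\sim N\Big(0,\frac{b_t^2}{8q\lambda_{m,t}}I_{d_m}\Big),\qquad\lambda_{m,t}=d_m+\log\frac{2q(t+1)^2}\gamma.$$
Using (4), the radius $\nu$ of round $t$ is fixed in advance so that
$$\|\hat\nabla-\nabla f_D\|\le\frac{\mu r_t}{4n}\qquad(t<T),\tag{5}$$
$$\|\hat\nabla-\nabla f_D\|\le\frac{Mr_t^{1+\beta}}4,\qquad\|\hat H-\nabla^2f_D\|\le\frac{Mr_t^\beta}2\qquad(t\ge T).\tag{6}$$

> **Algorithm 1: VEIL**
>
> 1. Set $t=0$. The server sends $w_m^0=\zeta_m^0$ to each party $m$.
> 2. While $r_t>\alpha$:
>    - Each party uploads its function values around $w_m^t$.
>    - If $t<T$, the server sets $w^{t+1}=w^t-\hat\nabla/L+\zeta^{t+1}$.
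>    - If $t\ge T$, the server sets $w^{t+1}=w^t-\hat H^{-1}\hat\nabla+\zeta^{t+1}$.
>    - The server sends $w_m^{t+1}$ to party $m$ only, and increases $t$.
> 3. Each party keeps its last block.

For $\alpha=0$ the loop does not stop, and the output is the limit of the iterates.

## 4 Privacy Analysis and Complexity Analysis

### 4.1 Convergence and Privacy Analyses

**Theorem 2.** *Let $\bar\alpha\le R$ and $\gamma\in(0,1)$. If $\alpha<\delta$, suppose also that $\beta>0$ and $M\delta^\beta\le\mu/8$. Then VEIL is $(\alpha,\gamma)$-accurate, including for $\alpha=0$. For a coalition $\mathcal C$, put $\lambda=\max_{m\in\mathcal C}\lambda_{m,T}$ and $\Lambda=\log(2R/\bar\alpha)$. If $\beta<1$, VEIL has excess leakage $(\varepsilon,\gamma)$ towards every $\mathcal C$, with*
$$\varepsilon\le C_\beta\sqrt{q\kappa^3\lambda}\,\Big(\frac{M\delta\,\bar\alpha^{\beta-1}}\mu+\frac{\kappa\sqrt\Lambda}n+\frac\delta R\Big),\tag{7}$$
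*where $C_\beta$ depends only on $\beta$. If $\beta=1$, the same holds with the first term multiplied by $\sqrt\Lambda$.*

The proof is in the Appendix. Bound (7) stops growing once $\alpha\le\delta$, so the exact optimum has finite excess leakage. Combining it with Theorem 1 gives the optimal rate.

**Theorem 3.** *Fix $q\ge2$, $\beta\in[0,1)$ and positive $G,L,M,R,\mu$ with $L\ge3\mu$. There is a constant $K$, depending only on these, for which the following holds. Let*
$$n\ge K,\qquad0<\alpha\le1/K,\qquad d_1\ge K\log\big(n\log(1/\alpha)\big),\qquad\gamma=e^{-d_1},$$
*and let $\alpha\ge\delta$ if $\beta=0$. Consider the $(\alpha,\gamma)$-accurate black-box protocols with $Q\le\frac12e^{d_1/C}$, where $C$ is from Theorem 1. The least $\varepsilon$ for which such a protocol has excess leakage $(\varepsilon,\gamma)$ towards party 1 is*
$$\Theta\Big(\frac{\sqrt{d_1}}n\max\{\alpha,1/n\}^{\beta-1}\Big).$$

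**Proof.** We have $\delta=\Theta(1/n)$, $\lambda=O(d_1)$ and $\sqrt\Lambda=O(\bar\alpha^{\beta-1})$. VEIL asks party 1 for $O(nd_1^2\log(1/\alpha))$ evaluations, which is within the budget for large $K$. So (7) gives the upper bound.

For the lower bound, $\varepsilon_0=\Theta(\sqrt{d_1}\,\bar\alpha^\beta)=\Omega(1/n)$ and $\varepsilon_0^2\le cd_1$. Hence, for large $K$,
$$\Phi(\varepsilon_0)-\Phi(\varepsilon_0/2)\ge\frac{\varepsilon_0}6e^{-\varepsilon_0^2/2}\ge3e^{-cd_1}\ge2\gamma+e^{-cd_1}.$$
By (1), $\varepsilon\ge\varepsilon_0/u=\Omega(\sqrt{d_1}\,\delta\,\bar\alpha^{\beta-1})$. ∎

**Remark 1.** In the lossless regime $\alpha\le c\delta$ with $\varepsilon_0\le1$, the lower bound needs only $2\gamma+e^{-cd_1}\le\varepsilon_0/10$. Thus $\gamma$ need not be exponentially small there. For $\beta=1$, the same proof places the optimum between $\Omega(\sqrt{d_1}/n)$ and $O(\sqrt{d_1\log n}/n)$.

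**Remark 2.** The exponent $\beta$ comes from keeping the other blocks private. Suppose the simulator is given the entire optimum $o=w^*(D)$, and gradient steps are used down to radius $\alpha>0$. The simulator can then run on the tilted objective $f_D(w)-\langle\nabla f_D(o),w\rangle$, whose minimizer is $o$ for every $D$. All terms containing $\delta$ disappear from the proof of Theorem 2. For fixed $q$ and $\kappa$ this gives $\varepsilon=O(\sqrt{\lambda\log(2R/\alpha)}/n)$ without Assumption 3. This easier case is close to [14, 15].

**Remark 3.** The proof of Theorem 2 needs the assumptions only on the ball of radius $4R$, provided $\nu\le R/2$. It therefore also applies to a nonconvex objective initialized within such a basin.

### 4.2 Complexity Analyses

VEIL takes $O(\kappa\Lambda)$ gradient rounds and at most $\lceil\log_2(\bar\alpha/\alpha)\rceil$ Newton rounds. For each sample, party $m$ uploads $d_m+1$ local outputs in a gradient round and at most $(d_m+1)^2$ in a Newton round. It receives $d_m$ numbers per round. In each round the server makes $O(nd^2)$ evaluations of $F_0$ and solves at most one linear system. We assume exact real arithmetic.

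## 5 Conclusion

We determined what black-box VFL must reveal to a party beyond its own model. For lossless training with a $\beta$-Hölder Hessian, the answer is $\Theta(\sqrt{d_1}/n^\beta)$. Function values suffice to attain it, and neither derivatives nor a trusted server can improve it. With Lipschitz gradients alone, the leakage does not vanish as $n$ grows.

The lower bound carries over to nonconvex objectives, asynchronous protocols and malicious parties. The algorithm is synchronous, and its guarantee requires a strongly convex basin and parties that follow the protocol. We have not determined the optimal dependence on $q$ and $\kappa$, or the logarithmic factor at $\beta=1$.

## Appendix

**Lemma 1.** *Let $D,D'$ be admissible neighbors with minimizers $o,o'$. Then $\|o-o'\|\le\delta$. For $\|\Delta\|\le r$,*
$$\|\nabla f_D(o+\Delta)-\nabla f_{D'}(o'+\Delta)\|\le M\delta r^\beta+\frac{2Lr}n.$$

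**Proof.** The first claim is standard [23]:
$$\mu\|o-o'\|\le\|\nabla f_D(o')\|=\|\nabla f_D(o')-\nabla f_{D'}(o')\|\le2G/n.$$
Let $\Gamma_D(z)=\nabla f_D(z+\Delta)-\nabla f_D(z)$. The quantity to bound is $\|\Gamma_D(o)-\Gamma_{D'}(o')\|$. The Jacobian of $\Gamma_D$ is $\nabla^2f_D(z+\Delta)-\nabla^2f_D(z)$, which has norm at most $Mr^\beta$. So $\|\Gamma_D(o)-\Gamma_D(o')\|\le M\delta r^\beta$. The data sets differ in one record, so Assumption 1 gives $\|\Gamma_D(o')-\Gamma_{D'}(o')\|\le2Lr/n$. ∎

Let $\Psi_t^D(\Delta)$ be the error after round $t$, before noise is added, when the round starts at $w^*(D)+\Delta$. Thus $\Psi_t^D(\Delta)=\Delta-\hat\nabla/L$ for $t<T$, and $\Psi_t^D(\Delta)=\Delta-\hat H^{-1}\hat\nabla$ for $t\ge T$.

**Lemma 2.** *Under the hypotheses of Theorem 2, let $\|\Delta\|\le r_t$ in a round $t$ that is executed. Then $\|\Psi_t^D(\Delta)\|\le r_{t+1}-b_{t+1}$. If $t\ge T$, then also $\|\Psi_t^D(\Delta)\|\le2Mr_t^{1+\beta}/\mu$.*

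**Proof.** The map $\Delta\mapsto\Delta-\nabla f_D(w^*(D)+\Delta)/L$ fixes $0$ and is $(1-1/\kappa)$-Lipschitz. For $t<T$, inequality (5) therefore gives
$$\|\Psi_t^D(\Delta)\|\le\Big(1-\frac1\kappa+\frac1{4\kappa}\Big)r_t=r_{t+1}-b_{t+1}.$$

A round $t\ge T$ is executed only if $\alpha<\delta$, and then $r_t\le\delta$. By (6), $\hat H\succeq\frac{15}{16}\mu I$. At $w=w^*(D)+\Delta$, Assumption 3 gives $\|\nabla^2f_D(w)\Delta-\nabla f_D(w)\|\le Mr_t^{1+\beta}$. Using (6) again,
$$\|\Psi_t^D(\Delta)\|=\|\hat H^{-1}(\hat H\Delta-\hat\nabla)\|\le\frac{16}{15\mu}\Big(\frac12+1+\frac14\Big)Mr_t^{1+\beta}\le\frac{2Mr_t^{1+\beta}}\mu.$$
This is at most $r_t/4=r_{t+1}-b_{t+1}$. ∎

**Proof of Theorem 2.**

*Accuracy.* Markov's inequality applied to $e^{\chi^2/4}$ gives
$$\Pr\big[\|\zeta_m^t\|^2>b_t^2/q\big]=\Pr[\chi^2_{d_m}>8\lambda_{m,t}]\le2^{d_m/2}e^{-2\lambda_{m,t}}\le\frac\gamma{2q(t+1)^2}.$$
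So the event $E$ that $\|\zeta^t\|\le b_t$ for all $t$ has probability at least $1-\gamma$. On $E$, Lemma 2 and induction give $\|w^t-w^*(D)\|\le r_t$ for all $t$.

*The simulator.* Let $\Pi_t$ be the projection onto the ball of radius $r_t$ about the origin. Define
$$\Delta^0=-w^*(D)+\zeta^0,\qquad\Delta^{t+1}=\Psi_t^D(\Pi_t\Delta^t)+\zeta^{t+1}.$$
The simulator $\mathcal S(o,D)$ outputs the view determined by the iterates $o+\Delta_{\mathcal C}^t$. On $E$ no projection is active, and $\Delta^t=w^t-w^*(D)$. This proves condition 2 of Definition 1. It remains to show that $D\mapsto(\Delta^t_{\mathcal C})_t$ is $\varepsilon$-GDP.

*Sensitivity.* Fix admissible neighbors $D,D'$. Reveal all noise vectors of the parties outside $\mathcal C$; these are independent of the data. Fix their values and any history $\Delta_{\mathcal C}^0,\dots,\Delta_{\mathcal C}^{t-1}$. The full vector to which $\zeta^t$ is added is then determined under each data set. We construct bounds $S_t$, independent of the history, on the distance between these two vectors.

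By Lemma 1 we can take $S_0=\delta$. Once $\Delta_{\mathcal C}^t$ is also fixed, the two states at time $t$ agree on $\mathcal C$ and have received the same noise elsewhere. They are therefore at most $S_t$ apart, and so are their projections. For $t<T$, the contraction used in Lemma 2, together with Lemma 1 and (5), allows
$$S_{t+1}=\Big(1-\frac1\kappa\Big)S_t+\frac{M\delta r_t^\beta}L+\frac{3r_t}n.\tag{8}$$
For $t\ge T$, Lemma 2 allows
$$S_{t+1}=4Mr_t^{1+\beta}/\mu.\tag{9}$$

Put $\lambda_t=\max_{m\in\mathcal C}\lambda_{m,t}$. Adaptive composition shows that the sequence is $\varepsilon$-GDP with
$$\varepsilon^2=8q\sum_t\lambda_t\,(S_t/b_t)^2.\tag{10}$$
This also holds for an infinite run, since any event can be approximated under both laws by events involving finitely many rounds.

*Gradient rounds.* Let $\varrho=1-\frac1{2\kappa}$ and
$$B_t=\frac{M\delta r_t^{\beta-1}}\mu+\frac{3\kappa}n,$$
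which is nondecreasing in $t$. Since $1-1/\kappa\le\varrho^2$ and $\varrho\ge1/2$, recursion (8) gives
$$\frac{S_{t+1}}{r_{t+1}}\le\varrho\frac{S_t}{r_t}+(1-\varrho)\,4B_t,\qquad\text{and so}\qquad\frac{S_{t+1}}{r_{t+1}}\le\frac\delta{2R}\varrho^{t+1}+4B_t.$$
We also have $S_{t+1}/b_{t+1}\le4\kappa S_{t+1}/r_{t+1}$, $\sum_t\varrho^{2t}\le2\kappa$ and $T\le4\kappa\Lambda$. Because $r_{T-1}>\bar\alpha$,
$$\sum_{t<T}r_t^{2\beta-2}\le\bar\alpha^{2\beta-2}\min\Big\{\frac{2\kappa}{1-\beta},\,T\Big\}.$$
Together with $S_0/b_0=\delta/R$, the terms $t\le T$ of (10) total at most an absolute constant times
$$q\kappa^3\lambda\Big(\frac{M^2\delta^2\bar\alpha^{2\beta-2}}{\mu^2}\min\Big\{\frac1{1-\beta},\Lambda\Big\}+\frac{\kappa^2\Lambda}{n^2}+\frac{\delta^2}{R^2}\Big).$$

*Newton rounds.* These occur only when $\bar\alpha=\delta$ and $\beta>0$. For $j\ge0$, equation (9) gives
$$\frac{S_{T+j+1}}{b_{T+j+1}}\le\frac{16M\delta^\beta}\mu\,2^{-\beta j},\qquad\lambda_{T+j+1}\le\lambda\big(1+2\log(j+2)\big).$$
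Their contribution to (10) is at most a constant depending on $\beta$ times $q\lambda M^2\delta^{2\beta}/\mu^2$. Adding the two contributions proves (7). ∎

**Proof of Corollary 1.** We modify the instance of Theorem 1 with $k=u=1$, so that $h_s$ reaches party 1 through party 2. Party 2 now uses parameters $(v,v')\in\mathbb R\times\mathbb R^{d_1}$, and $p_s=sr$. For a small absolute constant $c_2$, put
$$n_1=\lfloor n/(4d_1)\rfloor,\qquad\eta=c_2n_1/n=\Theta(1/d_1),\qquad r=\frac{\eta\delta}{8A}.$$
Define $\sigma,\tau,w^\circ,a,h_s,V,\phi,P$ from this $r$ as before. Let $\chi(t)=t\,\psi(t/(2\delta))$. It is the identity on $[-\delta,\delta]$, and $|\chi|\le2\delta$, $|\chi'|=O(1)$, $|\chi''|=O(1/\delta)$.

Both local outputs are scalars, and the loss is minus their product. The features select one of the following sample types.

- For each $j\le d_1$, there are $n_1$ samples with outputs $\chi(w_j)$ and $2c_2\mu\,\chi(v_j')$, where $w_j$ is the $j$th coordinate of party 1's block.
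- There are $\lceil n/2\rceil$ samples with outputs $V(w)$ and a multiple of $\phi(v)$, scaled to contribute $-(1-\eta^2)P$ to the objective.
- One sample has outputs $1$ and $\langle x,(v,v')\rangle$, with private feature $x=2\mu n\big(p_s,(1-\eta^2)h_s/\eta\big)$.
- All remaining samples have zero outputs.

On $E_0$ we have $\|x\|\le G/2$. For small $c_2$, every sample satisfies Assumption 1, and the Hessian of the objective lies between $\mu I$ and $3\mu I$. Consider the point
$$w=w^\circ,\qquad v=p_s,\qquad v'=\eta w^\circ+(1-\eta^2)h_s/\eta.$$
Its norm is at most $4Ar/\eta=\delta/2$, so $\chi$ acts as the identity near it. It satisfies the stationarity equations
$$w=\eta v'+(1-\eta^2)\sigma\tau s\theta_1,\qquad v=p_s,\qquad v'=\eta w+(1-\eta^2)h_s/\eta.$$
Both data sets are therefore admissible and have $w_1^*=w^\circ$.

The data depend on the random choices only through $(s,h_s)$, and $\alpha\le r/2$ for small $c$. The analysis of the attack applies unchanged, with $\tau=c_1$; party 1 evaluates $V$ at every point of its view. It succeeds with probability at least $\Phi(c_1\sqrt{d_1}/64)-\gamma-e^{-\Omega(d_1)}$, which gives the claim. ∎
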